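# A PERIODIC CONTINUATION ALGORITHM FOR BOUND CONSTRAINED QUADRATIC PROGRAMMING: POLYLOGARITHMICALLY MANY STEPS FOR EVERY HESSIAN AND MOST LINEAR TERMS WITH BOUNDED MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality conditions of a convex quadratic program with unit bounds are extended periodically and then smoothed. The resulting path starts at a least squares solution and is followed by a Newton-type method. Let the Hessian be any positive semidefinite matrix of order $m$. Let the linear term be uniformly distributed among those whose optimal multipliers obey a bound that is given to the algorithm. Then, in exact arithmetic, the solution is found with $O(\log^{3/2}m)$ factorizations and $O(\log^{5/2}m)$ linear solves in expectation, with absolute constants. The same holds for monotone linear complementarity problems and for linear programs with an arbitrary matrix, when the data are uniform among those with a given bound on the primal and dual solutions. As a consequence, determinantal distributions can be sampled exactly with polylogarithmically many linear solves in expectation. Random spanning trees with polynomially bounded weights can be sampled to inverse polynomial accuracy in nearly linear work and polylogarithmic depth.

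**Key words.** bound constrained quadratic programming, linear complementarity, finite continuation, average-case complexity, determinantal sampling

**AMS subject classifications.** 90C20, 90C33, 90C05, 65K05, 68Q25

## 1. Introduction.

Our main object is the convex quadratic program

[BCQP]
$$
\min_z\ -d^Tz+\tfrac12z^TQz\qquad\text{subject to}\quad-\mathbf 1\le z\le\mathbf 1,
$$

with $Q$ symmetric, positive semidefinite, and of order $m$. The multiplier vector $d-Qz$ is the same at all minimizers.

Madsen, Nielsen, and Pınar [13] solve the strictly convex case through its $\ell_1$ dual. They smooth the dual with Huber's function, lower the smoothing parameter, and compute the exact solution once the right sign vector has appeared. They prove termination but give no bound on the work. In their experiments the average number of iterations stays between 3.5 and 10.9. It shows little dependence on the dimension or on the condition number, and it grows with near-degeneracy. This raises the question of whether a finite continuation method can be proved to need very few linear systems on typical problems, *whatever the matrix is*.

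We answer this question for the following notion of a typical problem. Fix $Q$ and a number $\rho>0$, and consider all $d$ for which the optimal multipliers satisfy
$$
\|d-Qz\|_\infty\le\rho. \tag{1.1}
$$
These vectors form a compact set of positive volume, and we draw $d$ uniformly from it. The algorithm receives $Q$, $d$, and $\rho$. Our results are as follows.

P0. The set defined by (1.1) tiles $\Re^m$ under a lattice of translations. The random problem is therefore equivalent to a periodic problem with uniform data on a torus (Lemma 2.1).

P1. The periodic problem has a smooth solution path. At each fixed value of the smoothing parameter, the signs of the residuals, reduced modulo the period, are *exactly* independent and uniform. As a result the path has expected speed $O(\sqrt{\log m})$ in a scaled maximum norm, although the worst-case bound is $\sqrt m$ (Theorem 2.1).

P2. For every $Q$, every $\rho$, and every $k\ge0$, the exact solution is found within $1120(k+\log 9m)^{3/2}$ iterations with probability at least $1-e^{-k}$. An iteration costs at most two factorizations and $O(\log m)$ solves. The same bound holds for monotone linear complementarity problems and linear programs, with data uniform among those whose solutions obey a given bound (Theorem 3.2 and Corollary 3.1).

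P3. The optimal free set has a determinantal distribution. By generating its own data, the algorithm samples this distribution exactly for any given matrix of the above types. For graphs with polynomially bounded weights, this yields an approximate spanning tree sampler with nearly linear work and polylogarithmic depth (Corollaries 4.1 and 4.2).

No assumption is made on the conditioning, rank, sparsity, or coherence of $Q$, and $Q$ is not random. Two restrictions should be kept in mind. First, P2 is an average over the stated distribution, and is neither a worst-case nor a smoothed bound. Second, the algorithm keeps the plan of [13] but replaces Huber's function by a smooth periodic one, so we prove nothing about the original method. Throughout, we use exact real arithmetic with elementary functions.

The worst-case bounds for interior point methods have polynomial dependence on the dimension. The usual factor is $\sqrt m$; see [12] for complementarity problems. It can be replaced, up to logarithms, by the square root of the rank for linear programs [11] and by $m^{1/3}$ for M-matrices [20]. The long-step method of [23] has logarithmically many outer iterations, but each of them solves a nonlinear equation.

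Probabilistic analyses have also given polynomial bounds. Anstreicher, Ji, Potra, and Ye [4] obtain $O(m\log m)$ iterations in a Gaussian model of Todd [19]. The smoothed bound of Dunagan, Spielman, and Teng [9] retains the factor $\sqrt m$. Xiong [21] reviews this literature. Dedieu, Malajovich, and Shub [7] bound the total curvature of the central path, averaged over the cells of an arbitrary hyperplane arrangement.

The closest idea to P1 is due to Mizuno, Todd, and Ye [15]. They predict a logarithmic number of iterations per halving of the gap by assuming, as a heuristic, that the scaled subspace is freshly random at every iteration. In our setting the symmetry that is needed is a theorem, and it holds for a fixed matrix. We know of no earlier polylogarithmic average-case bound that is valid for every matrix.

Some of our tools have precedents. Periodic tilings by parallelepipeds whose volumes are given by minors appear in combinatorics, in the work of McDonough [14] and Doolittle and McDonough [8]. Lemma 2.1 is a tiling of this kind. Restricting Newton's method to a box on which the Hessian is stable is an idea used in [5, 6]. The final step follows the finite termination procedures of [13, 22].

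Section 2 introduces the periodic problem and studies its path. Section 3 describes the algorithm and counts its iterations. Section 4 relates the distribution to test problem generators and treats sampling. Section 5 contains final remarks.

## 2. A periodic problem and its approximation.

Let $\Gamma\subset\Re^2$ be the staircase formed, for all integers $j$, by the *free segments* and the *bound segments*
$$
\{j\pi\}\times\left[j\pi-\tfrac\pi2,\ j\pi+\tfrac\pi2\right]
\qquad\text{and}\qquad
[j\pi,\ (j+1)\pi]\times\left\{j\pi+\tfrac\pi2\right\},
$$
respectively. The staircase is nondecreasing. It is invariant under translation by $(\pi,\pi)$ and under reflection in the origin. The sum $u$ of the two coordinates parametrizes $\Gamma$. A *period* is an arc on which $u$ ranges over a closed interval of length $2\pi$.

Let $K$ be an $m\times m$ matrix, not necessarily symmetric, such that
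$$
(Kv)^T(v-Kv)\ge0\quad\text{for all }v. \tag{2.1}
$$
The only property of $K$ that we need in sections 2 and 3 is the implication
$$
(I-K)a+Kb=0\quad\Longrightarrow\quad a^Tb\le0. \tag{2.2}
$$
To verify it, put $v=a-b$. Then $a=Kv$ and $b=-(v-Kv)$. Given $g\in\Re^m$, the periodic problem is to find $r$ and $y$ such that

[PP]
$$
(I-K)r+Ky=g,\qquad(r_i,y_i)\in\Gamma\quad(i=1,\dots,m).
$$

Condition (2.1) holds for orthogonal projections. It also holds for $K=(I+M)^{-1}M$ when $M+M^T$ is positive semidefinite. Indeed, if $v=z+Mz$, then $Kv=Mz$ and $v-Kv=z$. Three standard problems can therefore be written in the form [PP], with all pairs $(r_i,y_i)$ restricted to one period.

(a) *Problem* [BCQP] *with the bound* (1.1). Put
$$
y=\tfrac\pi2z,\qquad r=\tfrac{\pi}{2\rho}(d-Qz),\qquad K=(Q+\rho I)^{-1}Q,\qquad g=\tfrac\pi2(Q+\rho I)^{-1}d.
$$
The optimality conditions and (1.1) together say that $(r_i,y_i)$ lies on the period $-\pi\le u\le\pi$.

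(b) *The monotone linear complementarity problem* $w=Mz+q$, $z^Tw=0$, *with* $0\le z,w\le\rho\mathbf 1$. Here $M+M^T$ is positive semidefinite. Put
$$
y=\tfrac\pi2\mathbf 1-\tfrac\pi\rho z,\qquad r=\tfrac\pi\rho w,\qquad K=(I+M)^{-1}M,\qquad g=(I+M)^{-1}\left(\tfrac\pi\rho q+\tfrac\pi2M\mathbf 1\right).
$$
The period is $-\pi/2\le u\le3\pi/2$. This case contains the optimality conditions of convex quadratic programs with general linear inequalities.

(c) *The linear program* $\min\{c^Tz: Az=b,\ z\ge0\}$, *with an optimal solution $z$ and optimal reduced costs $w$ in* $[0,\rho]^m$. Here $A$ has full row rank $p$, and we normalize $c$ so that $Ac=0$. Define $y$ and $r$ as in (b), and put
$$
K=A^T(AA^T)^{-1}A,\qquad g=\tfrac\pi\rho c+\tfrac\pi2K\mathbf 1-\tfrac\pi\rho A^T(AA^T)^{-1}b.
$$
The period is the same as in (b).

In each case $g$ is an invertible affine function of the data $d$, $q$, or $(b,c)$.

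### 2.1. The distribution of the solution.

A *piece* is a product of $m$ segments of $\Gamma$. Its *free set* $F$ consists of the indices whose segments are free. On a piece, $(I-K)r+Ky$ is an affine function of the variables $y_i$, $i\in F$, and $r_i$, $i\notin F$. The matrix $B_F$ of this function has the columns of $K$ in the positions $F$ and the columns of $I-K$ elsewhere.

We call $g$ *regular* if it lies neither in the image of a piece with singular $B_F$ nor in the image of the relative boundary of a piece. The remaining vectors form a null set, which is invariant under translation by $\pi\mathbb Z^m$. A random $g$ is *uniform modulo $\pi$* if its class in the torus $\Re^m/\pi\mathbb Z^m$ is uniformly distributed.

LEMMA 2.1.

(i) *Problem* [PP] *has a solution for every $g$. It is unique if $g$ is regular.*

(ii) *Fix a period, and let $\mathcal Z$ be the set of $g$ for which* [PP] *has a solution with every pair on this period. Then $\mathcal Z$ has volume $\pi^m$, and a uniform point of $\mathcal Z$ is uniform modulo $\pi$.*

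(iii) *If $g$ is uniform modulo $\pi$, the solution has free set $F$ with probability $|\det B_F|$. Given $F$, the positions of the pairs $(r_i,y_i)$ within their segments are independent and uniform.*

*Proof.* As functions of $u=r+y$, both $r$ and $y$ differ from $u/2$ by a bounded continuous function. The same is then true of $(I-K)r+Ky$, and Brouwer's theorem shows that this map is onto.

Let $g$ be regular, and let $(r,y)$ and $(r',y')$ be solutions. The products $(r_i-r_i')(y_i-y_i')$ are nonnegative because $\Gamma$ is nondecreasing. By (2.2) their sum is nonpositive, so they all vanish. Since $(r_i,y_i)$ is interior to its segment, any point of $\Gamma$ that shares a coordinate with it lies on that segment. Thus the two solutions belong to one piece. On this piece $B_F$ is nonsingular, which proves (i).

For $\nu\in\mathbb Z^m$, adding $\pi\nu$ to $g$ adds $\pi\nu$ to both $r$ and $y$. For almost every $g$, no pair of the solution is a translate of an endpoint of the chosen period. Hence exactly one point of $g+\pi\mathbb Z^m$ belongs to $\mathcal Z$. This proves (ii).

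The free set and the positions are unchanged by these translations. For (iii) we may therefore take $g$ uniform on the set $\mathcal Z$ of a period made of one free and one bound segment. Up to a null set, this $\mathcal Z$ is a disjoint union of $2^m$ parallelepipeds. The one with free set $F$ is an affine image of a cube of side $\pi$, with matrix $B_F$. ∎

By (i) and (ii), it is enough to solve [PP] for $g$ uniform modulo $\pi$. If the data are uniform among those obeying the bound in (a), (b), or (c), then with probability one the solution of [PP] is the solution of the original problem.

### 2.2. The smooth approximation.

For $0<\gamma\le1$ define
$$
\ell_\gamma(t)=\sqrt{\sin^2t+\gamma^2\cos^2t},\qquad
\psi_\gamma(t)=\int_0^t\frac{\gamma\,ds}{\ell_\gamma(s)^2}. \tag{2.3}
$$
For $|t|<\pi/2$ we have $\psi_\gamma(t)=\arctan(\gamma^{-1}\tan t)$. The function $\psi_\gamma$ is odd and strictly increasing, with
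$$
\psi_\gamma(t+\pi)=\psi_\gamma(t)+\pi,\qquad|\psi_\gamma(t)-t|\le\pi/2 .
$$
Its graph is the diagonal for $\gamma=1$ and approaches $\Gamma$ as $\gamma\to0$. Like the derivative of Huber's function, it has slope $1/\gamma$ at the origin.

We record four elementary facts:
$$
|\ell_\gamma(s)-\ell_\gamma(t)|\le|s-t|,\qquad
\left|\frac{\partial\log\ell_\gamma}{\partial\log\gamma}\right|\le1,\qquad
\left|\frac{\partial\log\psi'_\gamma}{\partial\log\gamma}\right|\le1, \tag{2.4}
$$
$$
\frac{\partial\psi_\gamma(t)}{\partial\log\gamma}=-\psi_\gamma'(t)\sin t\cos t. \tag{2.5}
$$
The first holds because $\ell_\gamma(t)$ is the norm of $(\sin t,\gamma\cos t)$. The two derivatives in (2.4) equal $\kappa$ and $1-2\kappa$, where $\kappa=\gamma^2\cos^2t/\ell_\gamma(t)^2\in[0,1]$. Formula (2.5) follows by differentiating the arctangent.

Scalar functions are applied to vectors componentwise. The smooth problem is
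$$
T_\gamma(r)\equiv(I-K)r+K\psi_\gamma(r)=g. \tag{2.6}
$$
For $\gamma=1$ its solution is $r=g$. In case (a) this corresponds to $z=(Q+\rho I)^{-1}d$, the least squares starting point of [13].

To a point $x$ and a parameter $\gamma$ we attach the matrices
$$
L=\operatorname{diag}(\ell_\gamma(x_i)),\qquad D=\gamma L^{-2},\qquad J=I-K+KD,\qquad P=L^{-1}J^{-1}KDL. \tag{2.7}
$$
Thus $J$ is the Jacobian of $T_\gamma$ at $x$. Norms without a subscript are Euclidean or spectral.

LEMMA 2.2. *The matrix $J$ is nonsingular and $\|P\|\le1$. The map $T_\gamma$ is a diffeomorphism of $\Re^m$ that commutes with translations by $\pi\mathbb Z^m$.*

*Proof.* If $Jv=0$, then (2.2) gives $v^TDv\le0$, so $v=0$.

If $a=Pb$, then $(I-K)La+KDL(a-b)=0$. Since $LDL=\gamma I$, (2.2) gives $a^T(a-b)\le0$. Hence $\|a\|\le\|b\|$.

The map $T_\gamma$ is a bounded continuous perturbation of the identity, so it is onto. It is one-to-one by (2.2) and the strict monotonicity of $\psi_\gamma$. Its Jacobian is everywhere nonsingular. The last assertion follows from $\psi_\gamma(t+\pi)=\psi_\gamma(t)+\pi$. ∎

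### 2.3. Properties of the solution path.

Let $r_\gamma$ denote the solution of (2.6). It depends smoothly on $\gamma$. Write $\gamma=e^{-\tau}$, and define the *scaled velocity*
$$
\theta(\tau)=L^{-1}\frac{dr_\gamma}{d\tau},
$$
where the matrices (2.7) are evaluated at $x=r_\gamma$. Differentiating (2.6) and using (2.5), we get
$$
\theta(\tau)=-Pf,\qquad f_i=\frac{\sin r_{\gamma i}\cos r_{\gamma i}}{\ell_\gamma(r_{\gamma i})}\in[-1,1]. \tag{2.8}
$$
In particular,
$$
\|\theta(\tau)\|_\infty\le\sqrt m\quad\text{for every }g. \tag{2.9}
$$
This is the usual source of a factor $\sqrt m$ in path-following. To come near equality, the signs of $f$ must line up with a row of $P$. The next theorem shows that on the torus they have no tendency to do so.

THEOREM 2.1. *Let $g$ be uniform modulo $\pi$, and fix $\gamma=e^{-\tau}\in(0,1]$. Reduce $r_\gamma$ modulo $\pi$ to a vector $\bar r\in[-\pi/2,\pi/2)^m$. Conditionally on $|\bar r_1|,\dots,|\bar r_m|$, the signs of the components of $\bar r$ are independent and uniform. Moreover,*
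$$
\mathbb E\exp\left(\tfrac14\|\theta(\tau)\|_\infty^2\right)\le\sqrt2\,m. \tag{2.10}
$$

*Proof.* By Lemma 2.2, $T_\gamma$ induces a diffeomorphism of the torus. The change of variables formula shows that $\bar r$ has density
$$
\pi^{-m}\left|\det\left(I-K+K\operatorname{diag}(\psi_\gamma'(\bar r_i))\right)\right|.
$$
Since $\psi_\gamma'$ is even, this density is unchanged when any one component changes sign. This proves the first assertion.

The matrix $P$ and the numbers $|f_i|$ depend only on the absolute values $|\bar r_i|$, while $f_i$ has the sign of $\bar r_i$. Condition on the absolute values. Then
$$
\theta_j=-\sum_iP_{ji}|f_i|\,s_i
$$
with independent uniform signs $s_i$. By Lemma 2.2, the squares of the coefficients sum to at most one. The inequality $\cosh t\le e^{t^2/2}$ therefore gives $\mathbb Ee^{\lambda\theta_j}\le e^{\lambda^2/2}$ for all real $\lambda$.

Let $\zeta$ be an independent standard normal variable. Then
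$$
\mathbb Ee^{\theta_j^2/4}=\mathbb Ee^{\zeta\theta_j/\sqrt2}\le\mathbb Ee^{\zeta^2/4}=\sqrt2 .
$$
Summing over $j$ proves (2.10). ∎

No independence between different values of $\gamma$ is claimed, and none will be needed.

We next show that the path reveals the optimal piece at a positive value of $\gamma$. The *margin* of a solution of [PP] is the smallest distance from a pair $(r_i,y_i)$ to an endpoint of its segment. It is at most $\pi/2$, and it is positive if $g$ is regular.

LEMMA 2.3. *Let $(r^0,y^0)$ solve* [PP] *with margin at least $\delta>0$, and let $\sqrt\gamma\le\delta/(9m)$. If $i$ is free, then*
$$
|r_{\gamma i}-r_i^0|<\tfrac12\sqrt\gamma .
$$
*If $i$ is bound and $j\pi<r_i^0<(j+1)\pi$, then*
$$
j\pi+2\sqrt\gamma<r_{\gamma i}<(j+1)\pi-2\sqrt\gamma .
$$

*Proof.* Write $\psi=\psi_\gamma$ and $r=r_\gamma$. For $0<t<\pi/2$,
$$
\tfrac\pi2-\psi(t)=\arctan(\gamma/\tan t)\le\gamma/t. \tag{2.11}
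$$
We first claim that
$$
(t-a)(\psi(t)-b)\ge-\gamma\quad\text{for all }t\in\Re,\ (a,b)\in\Gamma. \tag{2.12}
$$
By symmetry we may assume $0\le t\le\pi/2$. If $a<0$ or $b>\pi/2$, the two factors have the same sign. Otherwise either $a=0$ and $b\le\pi/2$, or $a>0$ and $b=\pi/2$. In both cases the product is at least $-t(\pi/2-\psi(t))$, and (2.11) proves the claim.

Put $\omega_i=(r_i-r_i^0)(\psi(r_i)-y_i^0)$. By (2.2), $\sum_i\omega_i\le0$. Together with (2.12), this gives
$$
\omega_i\le m\gamma\le\tfrac19\delta\sqrt\gamma\quad\text{for every }i. \tag{2.13}
$$

Let $i$ be free. After a translation, $r_i^0=0$ and $|y_i^0|\le\pi/2-\delta$. If $r_i\ge\sqrt\gamma/2$, then (2.11) and monotonicity give
$$
\psi(r_i)-y_i^0\ge\delta-2\sqrt\gamma\ge\tfrac79\delta .
$$
Thus $\omega_i\ge\frac7{18}\delta\sqrt\gamma$, contrary to (2.13). The case $r_i\le-\sqrt\gamma/2$ is symmetric.

Let $i$ be bound. After a translation, $y_i^0=\pi/2$ and $\delta\le r_i^0\le\pi-\delta$. Suppose that $r_i\le2\sqrt\gamma$. Then $r_i^0-r_i\ge\frac79\delta$. Since $\sqrt\gamma\le\pi/18$, we have $\tan(2\sqrt\gamma)\le3\sqrt\gamma$, and hence
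$$
y_i^0-\psi(r_i)\ge\arctan(\sqrt\gamma/3)\ge\sqrt\gamma/4 .
$$
Thus $\omega_i\ge\frac7{36}\delta\sqrt\gamma$, again contrary to (2.13). Reflection in the point $(\pi/2,\pi/2)$ excludes $r_i\ge\pi-2\sqrt\gamma$. ∎

## 3. The algorithm.

The algorithm keeps a parameter $\gamma$, a step length $\alpha\le1/16$, and a point $x$ satisfying
$$
|x_i-r_{\gamma i}|\le\tfrac1{200}\,\ell_\gamma(r_{\gamma i}),\qquad i=1,\dots,m. \tag{3.1}
$$
It tries to solve the smooth problem for $\gamma'=e^{-\alpha}\gamma$ using one factorization. If it succeeds, it tests for optimality. If it fails, it halves $\alpha$.

### 3.1. Solving the smooth problem.

Form the matrices (2.7) at $(x,\gamma)$, and define the window
$$
W=\{v:\|L^{-1}(v-x)\|_\infty\le1/8\}.
$$
Let $\Pi$ denote componentwise truncation to $W$. We use Newton's method with the fixed matrix $J$, truncating after each step:
$$
\Phi(v)=v-J^{-1}(T_{\gamma'}(v)-g),\qquad v^0=x,\qquad v^{j+1}=\Pi(\Phi(v^j)). \tag{3.2}
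$$
We take $n=\lceil\frac12\log_2m\rceil+6$ steps. The trial is *accepted* if
$$
\|L^{-1}(v^n-x)\|_\infty\le1/10. \tag{3.3}
$$
For use in section 4, we allow each $\Phi(v^j)$ to be computed with an arbitrary error $\varepsilon^j$ such that
$$
\|L^{-1}\varepsilon^j\|\le2^{-10}. \tag{3.4}
$$

LEMMA 3.1. *Suppose that* (3.1) *holds, with $\gamma=e^{-\tau}$.*

(i) *If the trial is accepted, then $(v^n,\gamma')$ satisfies* (3.1).

(ii) *The trial is accepted whenever*
$$
\int_\tau^{\tau+\alpha}\left(1+\|\theta(s)\|_\infty\right)ds\le\frac1{16}. \tag{3.5}
$$

*Proof.* Write $\ell_i=\ell_\gamma(x_i)$. For $v\in W$, (2.4) gives $\frac78\ell_i\le\ell_\gamma(v_i)\le\frac98\ell_i$. It follows that
$$
\frac12<e^{-1/16}\left(\frac89\right)^2\le\frac{\psi'_{\gamma'}(v_i)}{\psi'_\gamma(x_i)}\le e^{1/16}\left(\frac87\right)^2<\frac32 .
$$
The derivative of $\Phi$ satisfies
$$
L^{-1}\Phi'(v)L=P\,\operatorname{diag}\left(1-\frac{\psi'_{\gamma'}(v_i)}{\psi'_\gamma(x_i)}\right).
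$$
By Lemma 2.2, this matrix has norm at most $1/2$ on the convex set $W$. Truncation is nonexpansive in the norm $\|L^{-1}\cdot\|$. Hence $\Pi\circ\Phi$ is a contraction of $W$ with factor $1/2$ in this norm. Its unique fixed point $v^*$ satisfies
$$
\|L^{-1}(v^n-v^*)\|\le2^{-n}\frac{\sqrt m}8+2\cdot2^{-10}\le2^{-8}. \tag{3.6}
$$

Suppose that (3.3) holds. Since $1/10+2^{-8}<1/8$, the point $v^*$ is interior to $W$. Thus $\Phi(v^*)=v^*$, which means $v^*=r_{\gamma'}$. By (2.4),
$$
\ell_{\gamma'}(v_i^*)\ge\tfrac78e^{-1/16}\ell_i>0.82\,\ell_i .
$$
Now (3.6) gives (3.1) at the new point. This proves (i).

Suppose that (3.5) holds. By (2.4), along the path the logarithm of $\ell_\gamma(r_{\gamma i})$ changes at a rate of at most $1+|\theta_i|$ per unit of $\tau$. On the interval in (3.5), this length therefore never exceeds $e^{1/16}$ times its initial value. Integrating the velocity gives
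$$
|r_{\gamma'i}-r_{\gamma i}|\le\tfrac1{16}e^{1/16}\ell_\gamma(r_{\gamma i})\le0.067\,\ell_\gamma(r_{\gamma i}).
$$
From (3.1) and (2.4) we have $\ell_i\ge0.995\,\ell_\gamma(r_{\gamma i})$. Consequently $|r_{\gamma'i}-x_i|\le0.073\,\ell_i$. So $r_{\gamma'}$ belongs to $W$ and is the fixed point $v^*$. Now (3.6) implies (3.3). ∎

Only the exact path has to stay in the window. Truncation keeps the iterates there, so we need no probabilistic statement about the iterates themselves.

### 3.2. Checking optimality and reducing $\gamma$.

After an accepted trial we guess a piece from the new pair $(x,\gamma)$.

- If $|x_i-j\pi|\le\sqrt\gamma$ for an integer $j$, we declare $i$ free and fix $r_i=j\pi$.
- Otherwise we declare $i$ bound and fix $y_i=j\pi+\pi/2$, where $j=\lfloor x_i/\pi\rfloor$.

If the matrix $B_F$ of the guess is nonsingular, we solve $(I-K)r+Ky=g$ for the remaining $m$ variables. The test succeeds if all the resulting pairs lie on $\Gamma$.

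LEMMA 3.2. *Let $g$ be regular, and let the solution have margin at least $\delta$. If* (3.1) *holds and $\sqrt\gamma\le\delta/(9m)$, then the guess is the piece of the solution, and the test succeeds.*

*Proof.* We have $\ell_\gamma(t)\le\operatorname{dist}(t,\pi\mathbb Z)+\gamma$. By (3.1), therefore,
$$
|x_i-r_{\gamma i}|\le\tfrac1{200}\left(\operatorname{dist}(r_{\gamma i},\pi\mathbb Z)+\sqrt\gamma\right).
$$
Combine this with Lemma 2.3. For a free index we get $|x_i-r_i^0|<\sqrt\gamma$. For a bound index, $x_i$ lies in the same interval $(j\pi,(j+1)\pi)$ as $r_i^0$, at distance more than $\sqrt\gamma$ from its ends. Thus the guess is correct. Its matrix $B_F$ is nonsingular because $g$ is regular. ∎

The complete algorithm is as follows.

```
x ← g;  γ ← 1;  α ← 1/16
repeat
    γ′ ← γ·exp(−α)
    compute v = vⁿ by (3.2)
    if (3.3) holds then
        x ← v;  γ ← γ′
        guess a piece and test it
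    else
        α ← α/2
    endif
until the test succeeds.
```

Condition (3.1) holds at the start, and Lemma 3.1(i) preserves it. An *iteration* is one pass through the loop. It needs at most two factorizations, of $J$ and $B_F$, and at most $n+1$ solves.

The matrix $K$ need not be formed. In cases (a) and (b) we have
$$
(Q+\rho I)J=(Q+\rho D^{-1})D\qquad\text{and}\qquad(I+M)J=(M+D^{-1})D,
$$
respectively. The systems thus involve the given matrix plus a positive diagonal, and the test involves a principal submatrix. In case (c), the Newton step is
$$
\Phi(v)=g+A^T\xi,\qquad(ADA^T)\xi=A\left[g-\psi_{\gamma'}(v)+D(v-g)\right], \tag{3.7}
$$
and the test is the computation of a primal and a dual basic solution.

### 3.3. The number of iterations.

We first bound the rate at which $\gamma$ decreases.

THEOREM 3.1. *Let $\bar\tau\ge1$ and $\Theta\ge1$, and let $g$ be uniform modulo $\pi$. With probability at least*
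$$
1-100\,m\,\Theta\,\bar\tau\,e^{-\Theta^2/4},
$$
*the algorithm stops or reaches $\gamma\le e^{-\bar\tau}$ within $70\,\Theta\bar\tau$ iterations. If $\Theta\ge\sqrt m$, this conclusion holds for every $g$.*

*Proof.* Let $\alpha^*$ be the largest power of $1/2$ with $\alpha^*(1+\Theta)\le1/16$. Then $1/\alpha^*<64\Theta$. Consider the intervals $[j\alpha^*,(j+1)\alpha^*]$ with $j=0,1,\dots$ and $j\alpha^*<\bar\tau$. There are at most $65\Theta\bar\tau$ of them.

Call such an interval *good* if the mean $\mu$ of $\|\theta\|_\infty$ over it is at most $\Theta$. Jensen's inequality, Fubini's theorem, and (2.10) give $\mathbb Ee^{\mu^2/4}\le\sqrt2\,m$. By Markov's inequality, an interval fails to be good with probability at most $\sqrt2\,me^{-\Theta^2/4}$. Since $65\sqrt2<100$, all the intervals are good with the stated probability. If $\Theta\ge\sqrt m$, they are always good by (2.9).

Suppose that all the intervals are good. The step length $\alpha$ is a power of $1/2$ and never increases, so $\tau=-\log\gamma$ is always a multiple of $\alpha$. A trial with $\alpha=\alpha^*$ and $\tau<\bar\tau$ therefore covers one of the good intervals. It satisfies (3.5) and is accepted.

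It follows that $\alpha\ge\alpha^*$ as long as $\tau<\bar\tau$. During that time there are at most $65\Theta\bar\tau$ accepted trials and at most $\log_2(4\Theta)\le2\Theta$ rejected ones. ∎

We can now prove the main result.

THEOREM 3.2. *Let $K$ satisfy* (2.1). *For every regular $g$, the algorithm stops at the solution of* [PP] *after a finite number $N$ of iterations. If $g$ is uniform modulo $\pi$, then for all $k\ge0$,*
$$
\mathbb P\left(N>1120\,(k+\log9m)^{3/2}\right)\le e^{-k}. \tag{3.8}
$$
*In particular, $\mathbb EN=O(\log^{3/2}2m)$, with an absolute constant.*

*Proof.* For regular $g$ the margin is positive. Finiteness then follows from Lemma 3.2 and the last assertion of Theorem 3.1.

For (3.8), put
$$
\Lambda=k+\log9m,\qquad\delta=e^{-\Lambda},\qquad\bar\tau=4\Lambda,\qquad\Theta=4\sqrt\Lambda .
$$
All segments have length $\pi$. By Lemma 2.1(iii), the margin is less than $\delta$ with probability at most
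$$
\frac{2m\delta}\pi=\frac{2}{9\pi}e^{-k}<0.08\,e^{-k}.
$$
The exceptional probability in Theorem 3.1 is
$$
1600\,m\Lambda^{3/2}e^{-4\Lambda}=\frac{1600}9\Lambda^{3/2}e^{-3\Lambda}e^{-k}<0.8\,e^{-k},
$$
because $\Lambda\ge\log9$ and $\Lambda^{3/2}e^{-3\Lambda}$ is decreasing in this range.

Outside these two events, within $70\Theta\bar\tau=1120\Lambda^{3/2}$ iterations the algorithm has stopped or has reached
$$
\sqrt\gamma\le e^{-2\Lambda}\le\delta/(9m).
$$
In the latter case it stops by Lemma 3.2. This proves (3.8), and integrating the tail gives the bound on the mean. ∎

COROLLARY 3.1. *Fix any matrix $Q$, $M$, or $A$ as in* (a), (b), *or* (c), *and any $\rho>0$. Let the data $d$, $q$, or $(b,c)$ be uniform among those that have a solution obeying the bound $\rho$. Given $\rho$, the algorithm finds the exact solution with probability one, and* (3.8) *holds. For $m\ge2$, it uses $O(\log^{3/2}m)$ factorizations and $O(\log^{5/2}m)$ solves in expectation.*

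*If instead the data have a density at most $e^{k_0}$ times this uniform density, then* (3.8) *holds with $k+k_0+\log9m$ in place of $k+\log9m$.*

*Proof.* The first part follows from Lemma 2.1 and Theorem 3.2. For the second, apply (3.8) with $k+k_0$ in place of $k$ and multiply the probability by $e^{k_0}$. ∎

## 4. Test problems and sampling.

### 4.1. Generating the random problems.

The probabilities in Lemma 2.1(iii) can be written explicitly. If $K=(I+M)^{-1}M$, then $(I+M)B_F$ has the columns of $M$ in the positions $F$ and unit columns elsewhere. The principal minors of $M$ are nonnegative, and hence
$$
\mathbb P(F)=\frac{\det M_{FF}}{\det(I+M)}. \tag{4.1}
$$
Case (a) is obtained with $M=Q/\rho$. For case (c), take $M=tA^TA$ and let $t\to\infty$. Then $K$ tends to the orthogonal projection, the sets with $|F|\ne p$ get probability zero, and
$$
\mathbb P(F)=\frac{(\det A_F)^2}{\det AA^T},\qquad|F|=p. \tag{4.2}
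$$

A uniform instance of (a) can therefore be built from its solution, in the same way as the test problems of [13, 16].

1. Draw $F$ from (4.1) with $M=Q/\rho$.
2. For $i\in F$, draw $z_i$ uniformly from $[-1,1]$ and set $\lambda_i=0$.
3. For $i\notin F$, draw $\lambda_i$ uniformly from $[-\rho,\rho]$ and set $z_i=\operatorname{sign}\lambda_i$.
4. Set $d=Qz+\lambda$.

The generator of [13] differs from this one. In particular, it chooses the free set without regard to $Q$, and it draws the multipliers on a logarithmic scale. Our instances are not protected from near-degeneracy: their margin is typically of order $1/m$.

### 4.2. Determinantal sampling.

The construction can also be run in the opposite direction. We draw $g$ uniformly from $[0,\pi)^m$, solve [PP], and report the free set. All the randomness now belongs to the algorithm, so the following statement holds for every input.

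COROLLARY 4.1. *Let $m\ge2$. For every $M$ with $M+M^T$ positive semidefinite, the distribution* (4.1) *can be sampled exactly, from $m$ uniform real numbers, with $O(\log^{5/2}m)$ linear solves in expectation. The same holds for the distribution* (4.2) *and every $A$ of full row rank.*

*Proof.* Combine Lemma 2.1(iii), (4.1), (4.2), and Theorem 3.2. ∎

Gautier, Bardenet, and Valko [10] use linear programs and zonotope tilings to sample (4.2) by a Markov chain. Parallel algorithms of polylogarithmic depth and polynomial work are known for spanning trees [18] and, with small error, for determinantal distributions [1, 2]. Nearly linear sequential time is known for spanning trees [3]. Corollary 4.1 requires neither determinants nor marginal probabilities, and this lets us combine nearly linear work with polylogarithmic depth.

We use the following result of Peng and Spielman [17]. Let $H$ be a positive definite, diagonally dominant matrix with nonpositive off-diagonal entries. Suppose that it has $O(m)$ nonzeros and condition number $m^{O(1)}$, and let $\epsilon=m^{-O(1)}$. Then a randomized algorithm with work $m\log^{O(1)}m$ and depth $\log^{O(1)}m$ solves a system with matrix $H$ to relative error $\epsilon$ in the $H$-norm, with probability at least $1/2$.

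COROLLARY 4.2. *Fix $c\ge1$. Consider a connected graph with $m\ge2$ edges and positive weights whose ratios are at most $m^c$. Give each spanning tree a probability proportional to the product of its weights. In the parallel real arithmetic model, with elementary functions and uniform random numbers, this distribution can be sampled to total variation distance $m^{-c}$ with work $m\log^{O(1)}m$ and depth $\log^{O(1)}m$.*

*Proof.* Let $A$ be the oriented incidence matrix with one row deleted and each column multiplied by the square root of its weight. Then (4.2) is the required distribution.

Put $k=\log(2m^c)$ and $\Lambda=k+\log9m$. Draw $g$ uniformly from $[0,\pi)^m$. Run the algorithm without the optimality test until $\gamma\le e^{-4\Lambda}$, or until $1120\Lambda^{3/2}$ iterations have been used. Return the free set guessed as in section 3.2. Provided that (3.4) is respected, the proof of Theorem 3.2 shows that this is the free set of the solution, except with probability $m^{-c}/2$.

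It remains to implement (3.7). Throughout the run, $1/\gamma=m^{O(1)}$ and $\gamma\le D_{ii}\le1/\gamma$. Hence $H=ADA^T$ is a reduced Laplacian with condition number $m^{O(1)}$.

Since $r_\gamma-g=K(r_\gamma-\psi_\gamma(r_\gamma))$ and $\|K\|\le1$, every $v\in W$ satisfies $\|v-g\|=O(\sqrt m)$. Therefore
$$
\|\xi\|_H\le\left\|D^{-1/2}(g-\psi_{\gamma'}(v))+D^{1/2}(v-g)\right\|=O\!\left(\sqrt{m/\gamma}\right).
$$
An approximation $\tilde\xi$ produces the scaled error
$$
\|L^{-1}A^T(\tilde\xi-\xi)\|=\gamma^{-1/2}\|\tilde\xi-\xi\|_H .
$$
Thus inverse polynomial relative accuracy is enough for (3.4).

For each system, run the solver $O(\log m)$ times and keep the answer with the smallest residual. This loses only a polynomial factor in accuracy, which we absorb in $\epsilon$. The probability that any of the $O(\log^{5/2}m)$ systems is solved inadequately is then at most $m^{-c}/2$. The remaining operations are componentwise operations, maxima, and products with $A$ and $A^T$. ∎

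## 5. Summary and concluding remarks.

We have extended the optimality conditions of [BCQP] to a periodic staircase and followed a smooth approximation of it. The instances with multipliers bounded by $\rho$ fill one cell of a lattice tiling, so a uniform instance is a uniform point of a torus. The Jacobian of the smooth problem does not depend on the signs of the reduced residuals, and for this reason those signs are independent. This replaces the factor $\sqrt m$ of path-following by $\sqrt{\log m}$ on average, for every matrix. Finite termination contributes a further factor $\log m$.

The result depends on the distribution, and $\rho$ must match it closely. The set (1.1) has volume $2^m\det(Q+\rho I)$. If the data are uniform for the bound $\rho$ but the algorithm is given $\rho'>\rho$, then Corollary 3.1 applies with $k_0=m\log(\rho'/\rho)$. This preserves a polylogarithmic bound when $\rho'/\rho-1$ is at most a polylogarithmic multiple of $1/m$. For a cruder overestimate the algorithm remains correct, and the deterministic part of Theorem 3.1 still applies.

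We have not determined whether a polylogarithmic bound holds for every matrix when the free set is chosen uniformly rather than by (4.1), or when the ordinary central path is followed. We have also not tested the method numerically, and the constants in section 3 were chosen for the convenience of the proofs.
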